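# Beyond π/4: Sharp Amplitude-Dependent Approximation Bounds for Radar Code Design with a PAR Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the maximization of the Signal to Noise Ratio (SNR) over radar codes with fixed energy and Peak to Average power Ratio (PAR) at most $\gamma$. De Maio, Huang, Piezzo, Zhang, and Farina proved the approximation bound $\pi/4$ for this problem. We give a randomized algorithm, polynomial in the code length for each fixed $\epsilon>0$, with bound $(1-\epsilon)\rho$. Here $\rho\ge\pi/4$ is an explicit function of the amplitudes of the optimal receive filter. For a positive definite objective, $\rho>\pi/4$ unless each entry of the optimal code is zero or at peak power.

The same output reaches $(1-\epsilon)\alpha(\gamma/\gamma_0)$ times the best SNR available with any smaller PAR $\gamma_0$, where $\alpha(1)=\pi/4$, $\alpha(1.3)>0.89$, and $\alpha(2)>0.97$. For all fixed rational parameters, exceeding $\rho$ or $\alpha$ by a constant is NP-hard over positive semidefinite objectives. Finally, we extend the guarantees to quantized phases and, for long codes with $\gamma>1$ and up to an additive error, to an uncertain Doppler frequency.

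**Index Terms**

Radar Waveform Design, Peak to Average Power Ratio, Approximation Bound, Soft Limiter, Hardness of Approximation.

## I. Introduction

A radar transmitter limits both the energy and the peak power of a coded pulse train. In colored disturbance, choosing the best code under these limits is a non-convex quadratic program. De Maio, Huang, Piezzo, Zhang, and Farina [1] showed that this Waveform Design Problem (WDP) is NP-hard. They also proved that Semidefinite Programming (SDP) relaxation with Gaussian randomization attains $\pi/4$ of the optimum [1, Proposition 3.5].

The constant comes from the unimodular problem [3], [4], the complex counterpart of Nesterov's $2/\pi$ theorem [2]. Briët, Regev, and Saket [5] proved that it is NP-hard to improve for that problem. The refinements in [6], [7] (real case) and [8] (real and complex cases) add terms that vanish as the dimension or the rank grows. In the radar literature, [9] gives a posteriori guarantees for unimodular codes, and [10] gives tighter relaxations for quantized phases.

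The procedure of [1] fixes the amplitudes and randomizes only the phases. Its bound is therefore the same however much room is left below the peak. We determine how much this room is worth to an efficient algorithm. Proposition 3.5 replaces $\pi/4$, up to a factor $1-\epsilon$, by two amplitude-dependent bounds whose gain does not decay with the code length. Proposition 3.1 shows that both are optimal. It also shows that no uniform constant above $\pi/4$ is attainable for any fixed rational $\gamma$, unless NP = RP. We know of no earlier bounds of this kind for the PAR constraint.

Our algorithm passes a Gaussian vector through soft limiters. The difficulty is that the output energy then fluctuates, while each code must meet the energy constraint exactly. We first move the dominant directions of the covariance into the mean. We then prove that a nonzero mean never worsens the trade-off between the gain and the output power of a limiter.

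Several ingredients are borrowed. The gain of a limiter and its extremal property are classical [11], [12]. Isolating the linear part of a rounding function goes back to Rietz [13], and clipped Gaussian rounding appears in [14]. Reducing correlations and preserving means in order to meet global constraints is the strategy of [15], applied to several objectives in [17]. Enumeration over a dominant eigenspace is used in [16]. Our hardness proof starts from the reduction of [5].

Section II states the problems. Section III contains the main results, and Sections IV and V treat the robust and the phase quantized designs. Section VI evaluates the bounds, and Section VII concludes.

### A. Notation

We write $j=\sqrt{-1}$, $\odot$ for the Hadamard product, and $\otimes$ for the Kronecker product. For a vector $u$, $|u|$ is the vector of moduli and $\|u\|$ is the Euclidean norm. For a Hermitian $A$, $\operatorname{tr}(A)_+$ is the sum of its positive eigenvalues. Throughout, $z\sim\mathcal N_{\mathbb C}(0,1)$ and $\Pi(w)=w/\max(1,|w|)$. As in the analysis of [1], we compute with real numbers and regard convex programs as solved exactly.

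## II. System Model and Formulation of the Problems

Let $\mathbf M\succ0$ be the disturbance covariance and $p(\nu)=[1,e^{j2\pi\nu},\dots,e^{j2\pi(N-1)\nu}]^T$. The SNR of a code $c\in\mathbb C^N$ at Doppler frequency $\nu$ is proportional to $c^HR(\nu)c$, where
$$R(\nu)=\operatorname{Diag}(p(\nu))^H\,\mathbf M^{-1}\operatorname{Diag}(p(\nu)).$$
The receive filter $\mathbf M^{-1}(c\odot p(\nu))$ has amplitudes $|R(\nu)c|$. For known $\nu$ and $1\le\gamma\le N$, the PAR constrained WDP is
$$v(\gamma)=\max\{c^HRc:\ |c_i|^2\le\gamma\ \ \forall i,\ \ \|c\|^2=N\}.\tag{1}$$
We allow any nonzero $R\succeq0$ in (1).

The robust WDP has the same constraints and the objective $\min_{\nu\in\Omega}c^HR(\nu)c$. We call its value $v_\Omega(\gamma)$; the case $\Omega=[0,1]$ is the one posed in [1]. The phase quantized WDP adds to (1) the requirement that all phases be multiples of $2\pi/M$.

Our bounds are expressed through the limiter $f_t(z)=z/\max(t,|z|)$, $t\ge0$. Its output power and gain are
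$$q(t)=E|f_t(z)|^2=\frac{1-e^{-t^2}}{t^2},\qquad \beta(t)=E[f_t(z)\bar z]=\frac{1-e^{-t^2}}{t}+\frac{\sqrt\pi}{2}\operatorname{erfc}(t),$$
with $q(0)=1$ and $\beta(0)=\sqrt\pi/2$. Since $q(t)$ decreases strictly from 1 to 0, we can define $g$ on $[0,1]$ and $\alpha$ on $[1,\infty)$ by
$$g(q(t))=\beta(t)^2,\qquad g(0)=0,\qquad \alpha(s)=s\,g(1/s).\tag{2}$$

**Lemma 2.1:** The function $g$ is continuous, increasing, and strictly concave, and $\pi q/4\le g(q)\le q$. The function $\alpha$ is strictly increasing, $\alpha(1)=\pi/4$, and $\alpha(s)\ge1-e^{1-s}$.

*Proof:* See Appendix A. ∎

Let $\mathcal P_n=\{q\in[0,1]^n:\sum_iq_i\le n/\gamma\}$ be the set of normalized power allocations. For a nonzero $b\in\mathbb R_+^n$, put
$$\rho_\gamma(b)=\left(\frac{\max_{q\in\mathcal P_n}\sum_ib_i\sqrt{g(q_i)}}{\max_{q\in\mathcal P_n}\sum_ib_i\sqrt{q_i}}\right)^2\in[\pi/4,1].\tag{3}$$
This quantity is unchanged when $b$ is scaled. By concavity, it is also unchanged when every entry of $b$ is repeated the same number of times.

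## III. PAR Constrained WDP

We begin with the limit that applies to every efficient algorithm.

**Proposition 3.1:** Fix a rational $\gamma\ge1$, a nonzero rational $b\in\mathbb R_+^J$, and $\epsilon>0$. There is a constant $v_0>0$ such that, given $R\succeq0$ of order $N=Jn$ with rational real and imaginary parts, it is NP-hard to distinguish the following cases:

(a) $v(\gamma)=v_0N$, and some optimal code $c^\star$ has $|Rc^\star|$ proportional to $b\otimes\mathbf 1_n$;

(b) $v(\gamma)\le(\rho_\gamma(b)+\epsilon)\,v_0N$.

Suppose in addition that $b$ has $J/\gamma_0$ entries equal to one and the others zero, with $1\le\gamma_0\le\gamma$. Then $\rho_\gamma(b)=\alpha(\gamma/\gamma_0)$, and $v(\gamma_0)=v(\gamma)$ in case (a).

*Proof:* See Appendix B. ∎

An algorithm with expected value at least $(\rho_\gamma(b)+2\epsilon)v(\gamma)$ in case (a) exceeds the threshold in (b) with probability at least $\epsilon$. Hence it cannot run in polynomial time unless NP = RP. We now construct an algorithm that reaches this limit.

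### A. Approximation algorithm via convex programming and soft limiting

We divide codes by $\sqrt\gamma$ and set $k=N/\gamma$. Define
$$\mathcal B=\{u:\ |u_i|\le1\ \forall i,\ \|u\|^2\le k\},\qquad 
\mathcal G=\{u:\ \exists q\in\mathcal P_N,\ |u_i|^2\le g(q_i)\ \forall i\}.$$
Lemma 2.1 gives $\frac{\sqrt\pi}{2}\mathcal B\subseteq\mathcal G\subseteq\mathcal B$.

Consider the maximization of $\operatorname{tr}(RC)$ subject to $C\succeq0$, $C_{ii}\le1$, and $\operatorname{tr}C\le k$. Increasing the diagonal of $C$ cannot lower the objective, so this is the relaxation of [1] up to scaling. Rescale $R$ so that its value is $1/2$. The bound $\pi/4$ of [1, Proposition 3.5] holds relative to this value, whence
$$v(\gamma)/\gamma\ge\pi/8,\qquad \max_{u\in\mathcal G}u^HRu\ge\pi^2/32>0.3.\tag{4}$$

The relaxation is strictly feasible. Its dual therefore provides $t_0,\dots,t_N\ge0$ with $R\preceq t_0I+\operatorname{Diag}(t_1,\dots,t_N)$ and $t_0k+\sum_{i\ge1}t_i=1/2$. Adding $I/(2k)$ to this majorant gives a diagonal matrix $D$ such that
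$$R\preceq D,\qquad I\preceq2kD,\qquad u^HDu\le1\quad\forall u\in\mathcal B.\tag{5}$$

With a view to Section IV, we handle several matrices $0\preceq R_l\preceq D$, $l=1,\dots,L$, at once, and put
$$W=\max_{u\in\mathcal G}\min_l u^HR_lu\le1.$$
In this section, $L=1$ and $R_1=R$. Fix $\eta,\delta\in(0,1/2)$.

For a level $\tau$, let $\mathcal K_\tau$ be the compact convex set of triples $(m,X,q)$ satisfying
$$X\succeq mm^H,\qquad q\in\mathcal P_N,\qquad X_{ii}\le g(q_i)\ \ \forall i,\qquad \operatorname{tr}(R_lX)\ge\tau\ \ \forall l.$$
For a center $\mu\in\mathbb C^N$, let $Y_\mu=D^{1/2}(X-m\mu^H-\mu m^H+\mu\mu^H)D^{1/2}$. This matrix is affine in $(m,X)$, so the minimax theorem gives
$$\min_{\mathcal K_\tau}\operatorname{tr}(Y_\mu-\delta I)_+=\max_{0\preceq Z\preceq I}\ \min_{\mathcal K_\tau}\operatorname{tr}\big(Z(Y_\mu-\delta I)\big).\tag{6}$$

For each multiple $\tau\in[0,1]$ of $\eta$ with $\mathcal K_\tau\ne\emptyset$, we grow a tree of centers from $\mu=0$, to depth at most $4/\eta$. Each node is processed as follows.

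1. If the value of (6) is at most $\eta$, accept the node and record a minimizer.
2. Otherwise take a maximizer $Z$, and discard the node if $\operatorname{tr}Z\ge1/\delta$.
3. If the node remains, let $V$ be the span of the eigenvectors of $Z$ with eigenvalue at least $\eta/2$. Create the children $\mu+D^{-1/2}s$, with $s$ ranging over a $(\sqrt\eta/2)$-net of the unit ball of $V$.

**Proposition 3.2:** This search solves $\exp(O(\eta^{-2}\delta^{-1}\log(1/\eta)))$ programs (6). From an accepted node with the largest $\tau$, one computes $m$, $\Sigma\succeq0$, and $q\in\mathcal P_N$ such that, for all $i$ and $l$,
$$|m_i|^2+\Sigma_{ii}\le(1-\eta)^2g(q_i),\qquad D^{1/2}\Sigma D^{1/2}\preceq\delta I,\qquad m^HR_lm+\operatorname{tr}(R_l\Sigma)\ge W-4\eta.\tag{7}$$

*Proof:* See Appendix C. ∎

The function $g$ was defined for a zero-mean input. The next lemma shows that the same power budget suffices for every split between mean and variance.

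**Lemma 3.3:** Let $q\in[0,1]$, $m\in\mathbb C$, and $\sigma\ge0$ satisfy $|m|^2+\sigma^2\le(1-\eta)^2g(q)$, and let $x\sim\mathcal N_{\mathbb C}(0,\sigma^2)$. There are $a\in\mathbb C$ and $\kappa\in[0,4/\eta]$ such that $f=\Pi(a+\kappa x)$ obeys
$$E[f]=m,\qquad E[f\bar x]=\sigma^2,\qquad E|f|^2\le q.$$
They are found by minimizing a convex function of three real variables.

*Proof:* See Appendix D. ∎

Apply the lemma to each coordinate in (7), draw $x\sim\mathcal N_{\mathbb C}(0,\Sigma)$, and set
$$\tilde u_i=\Pi(a_i+\kappa_ix_i),\qquad u=\frac{\tilde u}{\max(1,\|\tilde u\|/\sqrt k)}\in\mathcal B.\tag{8}$$

**Proposition 3.4:** If $\delta=\eta^4/(32\ln(8L))$, then $\min_lu^HR_lu\ge W-10\eta$ with probability at least $3/4$.

*Proof:* See Appendix E. ∎

It remains to restore the missing energy. Given a set $\mathcal I$ of at least $k$ indices, put
$$\theta=\frac{k-\|u\|^2}{\sum_{i\in\mathcal I}(1-|u_i|^2)},\qquad 
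o_i=\begin{cases}je^{j\arg u_i}\sqrt{\theta(1-|u_i|^2)},&i\in\mathcal I,\\0,&i\notin\mathcal I,\end{cases}\tag{9}$$
with $\theta=0$ if $\|u\|^2=k$. The denominator is at least $|\mathcal I|-\|u\|^2$, so $\theta\le k/|\mathcal I|\le1$. Moreover $|u_i\pm o_i|^2=|u_i|^2+|o_i|^2$. Thus $\sqrt\gamma(u+s\odot o)$ is feasible for (1) for every sign vector $s$.

**Algorithm A** Soft limiting procedure for problem (1)

Input: $R$, $\gamma$, $\epsilon$. Output: a feasible code $c$.

1. Set $\eta=\epsilon/40$ and $\delta=\eta^4/(32\ln8)$, and compute $D$.
2. Find $m,\Sigma,q$ by Proposition 3.2, and $a_i,\kappa_i$ by Lemma 3.3.
3. Draw $u$ by (8), and form $o$ by (9) with $\mathcal I=\{1,\dots,N\}$.
4. Keep the better of the two codes $\sqrt\gamma(u\pm o)$.
5. Perform steps 3 and 4 independently $\lceil\log_4(1/\eta)\rceil$ times, and output the best code.

### B. Approximation bound

**Proposition 3.5 (main result):** Let $R\succeq0$ be nonzero, $1\le\gamma\le N$, and $0<\epsilon<1$. Algorithm A runs in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(N)$. Its output $c$ is always feasible for (1), and
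$$E[c^HRc]\ge(1-\epsilon)\,\gamma\max_{u\in\mathcal G}u^HRu.\tag{10}$$
In particular:

(i) For every optimal code $c^\star$ of (1),
$$E[c^HRc]\ge(1-\epsilon)\,\rho_\gamma(|Rc^\star|)\,v(\gamma).$$
The weights $w_i=|c_i^\star|\,|(Rc^\star)_i|/v(\gamma)$ sum to one, and
$$\rho_\gamma(|Rc^\star|)\ge\Big(\sum_{i:\,c_i^\star\ne0}w_i\sqrt{\alpha(\gamma/|c_i^\star|^2)}\Big)^2\ge\frac\pi4.\tag{11}$$
If $R\succ0$, the last inequality is strict unless $|c_i^\star|^2\in\{0,\gamma\}$ for all $i$.

(ii) For every $\gamma_0\in[1,\gamma]$,
$$E[c^HRc]\ge(1-\epsilon)\,\alpha(\gamma/\gamma_0)\,v(\gamma_0).$$

*Proof:* See Appendix F. ∎

The algorithm needs neither $c^\star$ nor $\gamma_0$. By Proposition 3.1, the constants $\rho_\gamma$ in (i) and $\alpha$ in (ii) are optimal.

Unlike the bound of [1], these bounds lose a factor $1-\epsilon$ and refer only to the true optimum, not to the SDP value. Running both procedures and keeping the better code retains all the guarantees.

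## IV. Robust PAR Constrained WDP

No approximation bound for the robust design is given in [1]. The preceding construction provides one with an additive error.

**Proposition 4.1:** There is an absolute constant $C_0$ with the following property. Let $\Omega\subseteq[0,1]$ be a nonempty finite union of closed intervals, let $0<\epsilon<1/2$, and assume
$$(1-1/\gamma)N\ge C_0\,\epsilon^{-4}\ln(N/\epsilon).$$
For fixed $\epsilon$, a randomized polynomial time algorithm returns a feasible code $c$ such that, with probability at least $1/2$,
$$\min_{\nu\in\Omega}c^HR(\nu)c\ge\alpha(\gamma/\gamma_0)\,v_\Omega(\gamma_0)-\epsilon\,v(\gamma)\qquad\forall\gamma_0\in[1,\gamma].$$

*Proof:* See Appendix G. ∎

Here $v(\gamma)$ is the optimum for a known Doppler frequency, which does not depend on that frequency. The additive error becomes a relative one whenever $v(\gamma)/v_\Omega(\gamma_0)$ is bounded.

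## V. PAR Constrained and Phase Quantized WDP

Let $c$ be the output of Algorithm A and let $\phi$ be uniform on $[0,2\pi)$. Form $\hat c$ by rounding each phase of $e^{j\phi}c$ to the nearest multiple of $2\pi/M$.

**Proposition 5.1:** The code $\hat c$ is feasible for the phase quantized WDP. It satisfies the three bounds on the expected SNR in Proposition 3.5, with their right-hand sides multiplied by $(M/\pi)^2\sin^2(\pi/M)$.

*Proof:* The amplitudes are unchanged, and each phase error is uniform on $[-\pi/M,\pi/M]$. Hence $E[e^{-j\phi}\hat c\mid c]=(M/\pi)\sin(\pi/M)\,c$. Apply Jensen's inequality to the convex function $u\mapsto u^HRu$. ∎

For $M\ge3$, the bound of [1, Proposition 5.3] is $M^2\sin^2(\pi/M)/(4\pi)$. Proposition 5.1 multiplies it by $(1-\epsilon)\,4\rho_\gamma(|Rc^\star|)/\pi$.

## VI. Performance Analysis

Table I evaluates (2).

TABLE I: The bound $\alpha$, rounded down.

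| $\gamma/\gamma_0$ | 1 | 1.3 | 1.6 | 2 | 2.5 |
|---|---|---|---|---|---|
| $\alpha(\gamma/\gamma_0)$ | 0.785 | 0.898 | 0.943 | 0.971 | 0.986 |

The gain persists when the PAR constraint is active. If half of the weight in (11) lies on entries with power at most $\gamma/2$, then $\rho_\gamma(|Rc^\star|)>0.875$.

The randomization step of [1] does not meet these bounds. To see this, take $r$ residues modulo $N$ whose nonzero differences are all distinct, and let $R$ project onto the corresponding Fourier vectors. A unimodular tone is optimal, so $v(\gamma)=N$, and Algorithm A attains $(1-\epsilon)\alpha(\gamma)N$.

On the other hand, $C=(N/r)R$ solves the relaxation of [1]. It has unit diagonal, $\sum_{i,l}|C_{il}|^2=N^2/r$, and $\sum_{i,l}|C_{il}|^4\le2N^2/r^2$. Phase randomization from $C$ has correlations $C_{il}\sum_{n\ge0}a_n|C_{il}|^{2n}$, where $a_n\ge0$, $a_0=\pi/4$, and $\sum_na_n=1$ [1, Lemma 3.3]. Its expected value is therefore at most $(\pi/4+1/(2r))N$, whatever $\gamma$ is.

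## VII. Conclusions

We have determined the approximation threshold of the PAR constrained WDP as a function of the optimal filter amplitudes, and as a function of the PAR margin over a reference design. Both thresholds equal $\pi/4$ when no room is left below the peak. The running time is exponential in a power of $1/\epsilon$, and we do not know whether this is necessary. We also leave open whether $v(\gamma_0)$ in Proposition 3.5(ii) can be replaced by its SDP value, and whether Proposition 5.1 can be made sharp.

## Appendix

We shall use the function
$$H(w)=\max_{|f|\le1}\big(\Re(\bar fw)-|f|^2/2\big).\tag{12}$$
The maximum is attained at $f=\Pi(w)$. The function $H$ is convex and continuously differentiable, with gradient $\Pi$. Also $H(w)=\psi(|w|^2)$, where $\psi(s)=s/2$ for $s\le1$ and $\psi(s)=\sqrt s-1/2$ for $s\ge1$. Note that $\psi$ is concave.

### A. Proof of Lemma 2.1

Differentiation gives $\beta'(t)=e^{-t^2}-q(t)=t\,q'(t)/2$. Therefore
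$$g'(q(t))=t\beta(t)=E[|z|\min(t,|z|)].$$
For $t>0$ this is positive and strictly increasing in $t$, hence strictly decreasing in $q$. The Cauchy–Schwarz inequality gives $g(q)\le q$, and so continuity at 0.

Strict concavity and $g(0)=0$ make $g(q)/q$ strictly decreasing, with value $\pi/4$ at $q=1$. Finally, if $s=1/q(t)$, then $s=t^2+t^2/(e^{t^2}-1)\le t^2+1$. Thus $\alpha(s)=\beta(t)^2/q(t)\ge1-e^{-t^2}\ge1-e^{1-s}$. ∎

### B. Proof of Proposition 3.1

We use the following result of [5]. For every $\zeta>0$ there is an integer $d$ such that, given a finite set $U$ and a subspace $\mathcal H\subseteq(\mathbb C^d)^U$ defined by integer equations, it is NP-hard to distinguish these cases:

- YES: some $a\in\mathcal H$ has every block $a_u$ equal to a standard basis vector.
- NO: every $a\in\mathcal H$ satisfies $\operatorname{avg}_u\|a_u\|_3\le\zeta(\operatorname{avg}_u\|a_u\|^2)^{1/2}$.

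This is [5, Theorem 2.1, proof of Lemma 3.2, and Lemma 3.3] for the identity map from $\mathbb C^d$ to $\ell_3^d$, with their parameters $\eta=1$ and $\tau=\varepsilon=\zeta/5$. The three conditions on the map listed in [5, Theorem 3.1] hold because $\|a\|_3\le\|a\|$, basis vectors have unit $\ell_3$ norm, and $\|a\|_3^3\le\|a\|\,\|a\|_4^2$.

Let $n=4^d|U|$, and map $a\in\mathcal H$ to the vector $x\in\mathbb C^n$ with entries
$$x(u,\omega)=\sum_{l=1}^da_u(l)\,\omega_l,\qquad u\in U,\ \ \omega\in\{\pm1,\pm j\}^d.$$
Then $\|x\|^2/n=\operatorname{avg}_u\|a_u\|^2$. The orthogonal projection $P$ onto the image is rational and computable in polynomial time. In the YES case, the image contains a unimodular vector $x^\star$. We claim that in the NO case, for an absolute constant $C_1$,
$$\|Py\|/\sqrt n\le\sqrt{g(\|y\|^2/n)}+C_1\zeta\qquad\text{whenever }|y_i|\le1\ \ \forall i.\tag{13}$$

First, for every 1-Lipschitz $\varphi:\mathbb C\to\mathbb R$, every $a\in\mathbb C^d$, and uniform $\omega$,
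$$\Big|E\varphi\Big(\sum_la_l\omega_l\Big)-E\varphi(\|a\|z)\Big|\le C_1\|a\|_3.\tag{14}$$
Indeed, convolution with a Gaussian of width $h$ changes $\varphi$ by $O(h)$ and makes its third derivatives $O(h^{-2})$. The variables $\omega_l$ and $z$ have the same real moments up to order two. By Taylor's formula, replacing the $\omega_l$ one at a time with independent Gaussians costs $O(h^{-2}\|a\|_3^3)$ in total. Choosing $h=\|a\|_3$ gives (14).

Now suppose $0<\|y\|^2<n$, and choose $t>0$ with $q(t)=\|y\|^2/n$. Let $x$ lie in the image, with $\|x\|^2=n$. By (12),
$$\Re(\bar y_ix_i)\le tH(x_i/t)+t|y_i|^2/2.$$
Average over $i$, apply (14) to $\varphi=tH(\cdot/t)$, and use the concavity of $\psi$ together with $\operatorname{avg}_u\|a_u\|^2=1$. This yields
$$\Re(y^Hx)/n\le tE[H(z/t)]+t\,q(t)/2+C_1\zeta=\beta(t)+C_1\zeta.$$
The equality holds because $\Pi(z/t)=f_t(z)$. Maximizing over $x$ proves (13), and the endpoint cases follow by continuity.

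Take $R=(bb^T)\otimes P$. Write a feasible code as $c=\sqrt\gamma(y^1,\dots,y^J)$, and put $q_l=\|y^l\|^2/n$. Then $q\in\mathcal P_J$ and
$$c^HRc=\gamma\Big\|\sum_lb_lPy^l\Big\|^2\le\gamma nh_0^2,\qquad h_0=\max_{q\in\mathcal P_J}\sum_lb_l\sqrt{q_l}.$$
Choose a maximizer $q^\star$ with $\sum_lq_l^\star=J/\gamma$. In the YES case, the blocks $y^l=\sqrt{q_l^\star}\,x^\star$ attain equality, and $Rc^\star$ is proportional to $b\otimes x^\star$. This is case (a), with $v_0=\gamma h_0^2/J$.

In the NO case, (13) gives
$$v(\gamma)\le\gamma n\Big(h_0\sqrt{\rho_\gamma(b)}+C_1\zeta\sum_lb_l\Big)^2,$$
which implies (b) for small $\zeta$.

For the indicator vector in the statement, concavity shows that both maxima in (3) are attained with $q_l=\gamma_0/\gamma$ on the support of $b$ and $q_l=0$ elsewhere. Hence $\rho_\gamma(b)=\alpha(\gamma/\gamma_0)$, and $c^\star$ has PAR $\gamma_0$. ∎

### C. Proof of Proposition 3.2

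At a node with children, $\dim V\le2/(\eta\delta)$. The net can therefore be chosen with $(O(\eta^{-1/2}))^{4/(\eta\delta)}$ points. With the depth limit, this gives the stated count.

Let $u\in\mathcal G$ attain $W$, with power allocation $q^u$, and consider the level $\tau\in(W-\eta,W]$. Then $(u,uu^H,q^u)\in\mathcal K_\tau$. For a center $\mu$, put $y=D^{1/2}(u-\mu)$. At the root, $\|y\|\le1$ by (5).

Suppose that a node with $\|y\|\le1$ is not accepted. Evaluating the right-hand side of (6) at $(u,uu^H,q^u)$ gives
$$y^HZy>\eta+\delta\operatorname{tr}Z.$$
Since $y^HZy\le1$, the node is not discarded. If $y_V$ is the projection of $y$ onto $V$, then $y^HZy\le\|y_V\|^2+\eta/2$, so $\|y_V\|^2>\eta/2$. A nearest net point $s$ to $y_V$ satisfies
$$\|y-s\|^2=\|y\|^2-\|y_V\|^2+\|y_V-s\|^2<\|y\|^2-\eta/4.$$
Fewer than $4/\eta$ such steps are possible. Hence a node is accepted at this level.

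Let $(m,X,q)$ be recorded at an accepted node with the largest $\tau$, and set $S=D^{1/2}(X-mm^H)D^{1/2}$. Since $0\preceq S\preceq Y_\mu$, we have $\operatorname{tr}(S-\delta I)_+\le\eta$. Form $S'$ by lowering to $\delta$ each eigenvalue of $S$ above $\delta$, and put $\Sigma=D^{-1/2}S'D^{-1/2}$.

Then $mm^H+\Sigma\preceq X$. As $R_l\preceq D$, we also have
$$m^HR_lm+\operatorname{tr}(R_l\Sigma)\ge\tau-\operatorname{tr}(S-S')\ge W-2\eta.$$
Multiplying $m$ by $1-\eta$ and $\Sigma$ by $(1-\eta)^2$ gives (7), because $W\le1$. ∎

### D. Proof of Lemma 3.3

We first show that, for $a\in\mathbb C$, $B\in\mathbb R$, and $r=(|a|^2+B^2)^{1/2}$,
$$E[H(a+Bz)]\ge E[H(rz)].\tag{15}$$
For $a=0$ this is an equality, and for $B=0$ it is Jensen's inequality for $\psi$.

Otherwise, let $\varphi_1$ and $\varphi_0$ be the densities of $|a+Bz|^2$ and $r^2|z|^2$. Both have mean $r^2$. Their ratio $\varphi_1/\varphi_0$ is proportional to
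$$e^{-s(B^{-2}-r^{-2})}\,I_0(2|a|\sqrt s/B^2).$$
The product formula $I_0(\sqrt s)=\prod_n(1+s/\lambda_n^2)$, with $\lambda_n$ the positive zeros of the Bessel function $J_0$, shows that this ratio is log-concave. It also tends to zero at infinity. Thus $\{\varphi_1\ge\varphi_0\}$ is a bounded interval $[s_1,s_2]$, and $s_1<s_2$ because both densities have unit mass.

Let $A$ be the affine function that agrees with $\psi$ at $s_1$ and $s_2$. By concavity, $(\psi-A)(\varphi_1-\varphi_0)\ge0$ everywhere. Since $\int A(\varphi_1-\varphi_0)=0$, inequality (15) follows.

If $\sigma=0$, the lemma holds with $a=m$ and $\kappa=0$. Assume $\sigma>0$, so that $q>0$, and write $x=\sigma z$. Consider the convex function
$$\Phi(a,B)=E[H(a+Bz)]-\Re(\bar ma)-\sigma B.$$
Inserting in (12) the limiter $f_t$ with output power $q$ gives $E[H(rz)]\ge r\sqrt{g(q)}-q/2$. By (15) and the Cauchy–Schwarz inequality,
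$$\Phi(a,B)\ge\eta r\sqrt{g(q)}-q/2.\tag{16}$$
Hence $\Phi$ has a minimizer $(a,B)$. Since $\Phi(0,0)=0$, it satisfies $r\le q/(2\eta\sqrt{g(q)})\le1/\eta$.

Put $f=\Pi(a+Bz)$. Stationarity gives $E[f]=m$ and $\Re E[f\bar z]=\sigma$. The equality case of (12) then gives $\Phi(a,B)=-E|f|^2/2$. Comparison with (16) proves $E|f|^2\le q$.

The Wirtinger derivative $\partial\Pi/\partial w$ equals 1 for $|w|<1$ and $1/(2|w|)$ for $|w|>1$. Gaussian integration by parts yields $E[f\bar z]=B\chi$, where $\chi$ is real and
$$\chi=E\Big[\frac{\partial\Pi}{\partial w}(a+Bz)\Big]\ge E\Big[\frac1{2(1+|a+Bz|)}\Big]\ge\frac1{2(1+r)}\ge\frac\eta4.$$
So $E[f\bar z]$ is real and equals $\sigma$. The choice $\kappa=B/\sigma=1/\chi$ completes the proof. ∎

### E. Proof of Proposition 3.4

Put $y=\tilde u-m-x$. By Lemma 3.3, $y_i$ is a function of $x_i$ with $E[y_i]=E[y_i\bar x_i]=0$. Every other coordinate of $x$ is a multiple of $x_i$ plus an independent centered variable. Therefore $E[yx^H]=0$, and
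$$E[\tilde u\tilde u^H]=mm^H+\Sigma+E[yy^H]\succeq mm^H+\Sigma.$$
Define $F_0=\|\tilde u\|/\sqrt k$, $F_l=\|R_l^{1/2}\tilde u\|$ for $l\ge1$, and $W'=\max(W-4\eta,0)$. We obtain $E[F_0^2]\le\sum_iq_i/k\le1$ and $E[F_l^2]\ge W'$.

Write $x=\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N_{\mathbb C}(0,I)$. The map $\Pi$ is 1-Lipschitz and $D$ is diagonal. By (7), the map $\xi\mapsto D^{1/2}\tilde u$ is therefore $\ell$-Lipschitz, with
$$\ell^2=16\delta/\eta^2=\eta^2/(2\ln(8L)).$$
By (5), all of $F_0,\dots,F_L$ are $\sqrt2\,\ell$-Lipschitz in $\xi$.

An $\ell_0$-Lipschitz real function of $\xi$ has variance at most $\ell_0^2/2$. Each of its one-sided deviations of size $\eta$ from the mean has probability at most $e^{-\eta^2/\ell_0^2}$ [18]. The variance bound gives $E[F_l]\ge\sqrt{W'}-\eta$. Outside an event of probability $(L+1)/(8L)\le1/4$, we thus have
$$F_0\le1+\eta,\qquad F_l\ge\sqrt{W'}-2\eta\quad(l=1,\dots,L).$$
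These inequalities give $\|R_l^{1/2}u\|\ge\sqrt{W'}-3\eta$. Since $W'\le1$, it follows that $u^HR_lu\ge W'-6\eta\ge W-10\eta$. ∎

### F. Proof of Proposition 3.5

Feasibility follows from (9), and the running time from Proposition 3.2. One of the vectors $u\pm o$ has objective value at least $u^HRu$. By Proposition 3.4, some repetition reaches $W-10\eta$ with probability at least $1-\eta$. Using (4) and $\eta=\epsilon/40$, we get
$$E[c^HRc]/\gamma\ge W-11\eta\ge(1-\epsilon)W,$$
which is (10).

(i) Put $b=|Rc^\star|$ and $v=v(\gamma)$. Take $q\in\mathcal P_N$ with $\sum_iq_i=k$. The code $c'$ with powers $\gamma q_i$ and the phases of $Rc^\star$ is feasible. By the Cauchy–Schwarz inequality for $R$,
$$\sqrt\gamma\sum_ib_i\sqrt{q_i}=c'^HRc^\star\le v=c^{\star H}Rc^\star\le\sum_ib_i|c_i^\star|.$$
Hence the maximum in the denominator of (3) equals $v/\sqrt\gamma$ and is attained at $q_i=|c_i^\star|^2/\gamma$. In particular $\sum_iw_i=1$.

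Now let $q$ attain the maximum in the numerator. Let $u\in\mathcal G$ have amplitudes $\sqrt{g(q_i)}$ and the phases of $Rc^\star$. Then
$$\gamma\,u^HRu\ge\gamma\,|u^HRc^\star|^2/v=\rho_\gamma(b)\,v,$$
and (10) gives the bound. Inserting $q_i=|c_i^\star|^2/\gamma$ in the numerator gives (11).

If $R\succ0$ and $c_i^\star\ne0$, then $b_i>0$. Otherwise, reversing the sign of $c_i^\star$ would raise the objective by $4R_{ii}|c_i^\star|^2$. So every nonzero entry has positive weight, and strictness follows from Lemma 2.1.

(ii) Let $c^0$ attain $v(\gamma_0)$, and put $q_i=|c_i^0|^2/\gamma\le\gamma_0/\gamma$. Then $q\in\mathcal P_N$, and Lemma 2.1 gives $g(q_i)\ge\alpha(\gamma/\gamma_0)q_i$. Hence
$$\sqrt{\alpha(\gamma/\gamma_0)/\gamma}\;c^0\in\mathcal G,\tag{17}$$
and (10) applies. ∎

### G. Proof of Proposition 4.1

Normalize $R(0)$ and construct $D$ as in Section III-A. Each $R(\nu)$ is obtained from $R(0)$ by conjugation with a diagonal unitary matrix, so $R(\nu)\preceq D$ for all $\nu$.

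Set $\eta=\epsilon/40$. Choose $L=O(N/\eta)$ points $\nu_l\in\Omega$ such that every point of $\Omega$ is within $\eta/(2\pi N)$ of one of them, and put $R_l=R(\nu_l)$. For $u\in\mathcal B$, the function $u^HR(\nu)u$ is a trigonometric polynomial of degree below $N$, bounded by 1. By Bernstein's inequality, its derivative is at most $2\pi N$ in modulus. Its minimum on $\Omega$ is therefore within $\eta$ of its minimum over the $\nu_l$.

Run the search with $\delta=\eta^4/(32\ln(8L))$, which takes time $N^{\mathrm{poly}(1/\epsilon)}$, and draw $u$ by (8). In (9), take $\mathcal I=\{i:D_{ii}k/N\le\delta\}$.

The constant vector with entries $\sqrt{k/N}$ lies in $\mathcal B$, so (5) shows that at most $1/\delta$ indices are excluded. For $C_0$ large enough, the hypothesis gives $(1-1/\gamma)N\ge2/\delta$. Hence $|\mathcal I|\ge\max(k,N/2)$, which implies $\theta\le2k/N$ and $D_{ii}|o_i|^2\le2\delta$.

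Output $c=\sqrt\gamma(u+s\odot o)$ with independent uniform signs $s_i$. Then
$$c^HR_lc/\gamma\ge u^HR_lu+2\sum_is_i\,\Re\big(\bar o_i(R_lu)_i\big).$$
The squared coefficients of the signs sum to at most $8\delta\,u^HR_lD^{-1}R_lu\le8\delta$. By Hoeffding's inequality, the last term is below $-\eta$ with probability at most $e^{-\eta^2/(16\delta)}\le1/(8L)$.

Combining this with Proposition 3.4, with probability at least $5/8$ we have
$$\min_{\nu\in\Omega}c^HR(\nu)c\ge\gamma(W-12\eta).$$
The inclusion (17) holds for every code of energy $N$ and PAR at most $\gamma_0$, so $\gamma W\ge\alpha(\gamma/\gamma_0)v_\Omega(\gamma_0)$. Finally, $12\eta\gamma\le\epsilon\,v(\gamma)$ by (4). ∎

## References

[1] A. De Maio, Y. Huang, M. Piezzo, S. Zhang, and A. Farina, "Design of Optimized Radar Codes with a Peak to Average Power Ratio Constraint," *IEEE Transactions on Signal Processing*, Vol. 59, 2011.

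[2] Y. Nesterov, "Semidefinite Relaxation and Nonconvex Quadratic Optimization," *Optimization Methods and Software*, Vol. 9, pp. 141-160, 1998.

[3] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended Matrix Cube Theorems with Applications to μ-Theory in Control," *Mathematics of Operations Research*, Vol. 28, pp. 497-523, 2003.

[4] S. Zhang and Y. Huang, "Complex Quadratic Optimization and Semidefinite Programming," *SIAM Journal on Optimization*, Vol. 16, pp. 871-890, 2006.

[5] J. Briët, O. Regev, and R. Saket, "Tight Hardness of the Non-commutative Grothendieck Problem," arXiv:1412.4413.

[6] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The Positive Semidefinite Grothendieck Problem with Rank Constraint," arXiv:0910.5765.

[7] R. Frostig and S. I. Wang, "A Sub-Constant Improvement in Approximating the Positive Semidefinite Grothendieck Problem," arXiv:1408.2270.

[8] R. Hildebrand, "Improving the Constant in Nesterov's π/2-Theorem," arXiv:2106.11290.

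[9] M. Soltanalian and P. Stoica, "Designing Unimodular Codes via Quadratic Optimization," *IEEE Transactions on Signal Processing*, Vol. 62, pp. 1221-1234, 2014.

[10] Y. Xu, C. Lu, Z. Deng, and Y.-F. Liu, "New Semidefinite Relaxations for a Class of Complex Quadratic Programming Problems," arXiv:2305.09934.

[11] J. J. Bussgang, "Crosscorrelation Functions of Amplitude-Distorted Gaussian Signals," MIT Research Laboratory of Electronics, Technical Report 216, 1952.

[12] R. Raich, H. Qian, and G. T. Zhou, "Optimization of SNDR for Amplitude-Limited Nonlinearities," *IEEE Transactions on Communications*, Vol. 53, 2005.

[13] R. E. Rietz, "A Proof of the Grothendieck Inequality," *Israel Journal of Mathematics*, Vol. 19, pp. 271-276, 1974.

[14] M. Charikar and A. Wirth, "Maximizing Quadratic Programs: Extending Grothendieck's Inequality," *Proceedings of FOCS*, 2004.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," *Proceedings of SODA*, 2012.

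[16] S. Arora, B. Barak, and D. Steurer, "Subexponential Algorithms for Unique Games and Related Problems," *Proceedings of FOCS*, 2010.

[17] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva, and D. Thiruvenkatachari, "Near-Optimal Approximation Algorithm for Simultaneous Max-Cut," arXiv:1801.04497.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
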